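\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{The}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\brank}{\underline{\operatorname{rank}}}
\newcommand{\ttrank}{\operatorname{rank}_{\mathrm{tt}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
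\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\half}{\lfloor N/2\rfloor}

\begin{document}

\title{Lower Bounds on the Representation Complexity of Antisymmetric Tensor Product Functions after a Change of Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Hu and Liu showed that a nonzero antisymmetric tensor product function (TPF) of $N$ particles has at least $\binom{N}{\half}$ terms when each factor depends on one particle. Tensor ranks can collapse under a change of variables, so this leaves open whether better coordinates remove the obstruction. We prove that they do not, for exact representations in two settings: analytic TPFs composed with any map that has an invertible derivative at a point where all particles meet, and square-integrable TPFs in orthogonal linear coordinates. In both settings the number of terms is exponential in $N$ for every fixed space dimension $d$. If $d=1$, or if the derivative of the map acts in the same way on the $d$ Cartesian components, then $\Omega(e^N/\sqrt N)$ terms are necessary and the tensor train rank is $\Omega(2^N/\sqrt N)$; the second bound is optimal. Mixing the particles makes the cost superexponential. In Jacobi coordinates, the least number of terms of a nonzero square-integrable antisymmetric function lies between $N^{N/2-o(N)}$ and $N!$, whereas the least tensor train rank is $\Theta(2^N/\sqrt N)$. The proofs reduce the problem to polynomials and apply Koszul flattenings to a normal form of the Jacobian matrix.
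\end{abstract}

\section{Introduction}

Functions of many variables cannot be stored on a full grid. A common substitute is a tensor product function (TPF), that is, a sum of $p$ products of functions of few variables \cite{BM}. Storage and integration then cost a polynomial in $p$ and in the dimension. Tensor neural networks (TNNs) \cite{WJX} are TPFs whose factors are small networks.

Fermionic wave functions are a hard case for this format. They are functions $f(\rr_1,\dots,\rr_N)$ of $N$ points of $\R^d$ that change sign when two points are exchanged. Wang, Hu and Liu \cite{WHL} showed that every nonzero antisymmetric TPF needs at least as many terms as the determinant tensor of order $N$. With Derksen's estimate \cite{Derksen}, this gives $p\ge\binom{N}{\half}=\Theta(2^N/\sqrt N)$. The best lower bound that we know for the determinant tensor is $N^N/N!=\Theta(e^N/\sqrt N)$, due to Han, Ju and Kim \cite{HJK}. Upper bounds can be found in \cite{HGJ,JCK}.

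These results assume that each factor depends on a single particle. However, the variables of a TPF can be chosen by the user. Few-body calculations are often written in Jacobi coordinates. Dektor and Venturi \cite{DV} optimize a linear map in order to lower tensor ranks, and Tran and Truong \cite{TranTruong} use nonlinear charts for the same purpose. The gain can be unlimited: a rotated anisotropic Gaussian typically has infinite rank, and has rank one along its principal axes. Antisymmetry also seems to offer such an opportunity, since $r_1-r_2$ has two terms in the variables $r_1,r_2$ and one term in the variables $r_1\pm r_2$. We therefore study representations
\begin{equation}\label{eq:rep}
f(\rr)=J(\rr)\,g(\Phi(\rr)),\qquad g(\bs)=\sum_{i=1}^p\psi_{i1}(\bs_1)\cdots\psi_{iN}(\bs_N),
\end{equation}
where $\Phi$ is a change of coordinates and $J$ is a prefactor, such as a Jastrow factor or a Jacobian weight. As in \cite{WHL}, we ask for the best case: $f$ may be any nonzero antisymmetric function. We ask the same question for tensor trains (TTs) \cite{Oseledets}, which \cite{WHL} proposes as an alternative.

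The argument of \cite{WHL} does not apply to \eqref{eq:rep}, because $g$ is not antisymmetric in $\bs_1,\dots,\bs_N$ and permutations of the particles do not preserve product grids in these variables. Other lower bounds for antisymmetric ans\"atze \cite{HLL,ZB} count determinants for particular or generic targets. Linear substitutions in the Vandermonde polynomial were studied by Ramya and Rao \cite{RR}, and lower bounds for all multiples of a polynomial, in fixed variables, by Forbes, Shpilka, Tzameret and Wigderson \cite{FSTW}. We know of no earlier bound for antisymmetric functions that is uniform over coordinate systems, and of no earlier superexponential bound that holds for all of them at once.

\vskip 0.2cm
\textbf{Contributions.} We fix $d$ and consider exact representations \eqref{eq:rep} that are \emph{admissible} (Definition \ref{def:adm}). This means one of two things. Either $g$ is analytic, $\Phi$ has an invertible derivative at a point where all particles coincide, and $J$ is continuous and nonzero there. Or $f$ is square integrable, $J=1$, and $\Phi$ is linear with orthogonal axes. The representation is \emph{isotropic} if the inverse of the derivative has the form $A\otimes I_d$, which is automatic for $d=1$. We write $\delta(A)$ for the distance in rank from $A$ to the invertible monomial matrices.
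\begin{itemize}
\item Every isotropic admissible representation has
\[
p\ \ge\ c_d\,\frac{N^N}{N!},
\]
with $c_d>0$. Thus the bound of \cite{HJK} survives all such changes of coordinates, up to a constant factor. Moreover, $p$ is superexponential once $\delta(A)\gg N/\log N$ (Theorem \ref{thm:cp} and Corollary \ref{cor:uniform}).
\item In the same setting, the TT rank of $g$ is at least $c_d'\binom{N}{\half}$, which is optimal up to the constant (Corollary \ref{cor:uniform}). For each $A$, the best possible value of the largest unfolding rank is $\exp(\Theta(N+\delta(A)\log N))$ (Corollary \ref{cor:char}).
\item In Jacobi coordinates, the least number of terms of a nonzero antisymmetric $f\in L^2$ lies between $N^{N/2-o(N)}$ and $N!$, while the least TT rank is $\Theta(2^N/\sqrt N)$. After almost every orthogonal mixing of the particles, the least TT rank is $N^{N/2+o(N)}$ (Corollary \ref{cor:jacobi}).
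\item Without isotropy, every admissible representation still has $p\ge2^{N/(16d^2)-1}$, and the TT rank of $g$ is exponential as well (Theorem \ref{thm:general}).
\end{itemize}
Some regularity is necessary: with compactly supported smooth factors and a smooth diffeomorphism, $p=1$ is possible (Remark \ref{rem:necessary}). We do not improve the bound of \cite{HJK} in the particle coordinates themselves.

\vskip 0.2cm
\textbf{Organization.} Section \ref{sec:pre} fixes the notions of rank and of admissibility and collects two algebraic tools. Section \ref{sec:main} proves the lower bounds, shows how far they are sharp, and applies them to TNNs. Section \ref{sec:disc} discusses their scope.

\vskip 0.2cm
\textbf{Notations.} We assume $N\ge2$ and write $[N]=\{1,\dots,N\}$. Functions are complex valued and variables are real. For $\bs=(\bs_1,\dots,\bs_N)\in(\R^d)^N$ and $K\subseteq[N]$, we put $\bs_K=(\bs_k)_{k\in K}$ and $K^c=[N]\setminus K$. The submatrix of $A$ with rows $B$ and columns $K$ is $A_{B,K}$. Scalar matrices act blockwise on tuples of vectors, so that $(A\bs)_j=\sum_kA_{jk}\bs_k$. A monomial matrix has exactly one nonzero entry in each row and column. The rank of an infinite matrix is the supremum of the ranks of its finite submatrices. We use $0^0=1$. Constants in asymptotic notation depend only on $d$.

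\section{Preliminaries}\label{sec:pre}

This section introduces the ranks that we bound, the representations that we allow, and the facts about antisymmetric tensors and polynomials that the proofs use.

\subsection{Tensor Product Functions and Tensor Trains}

\begin{Def}[Ranks]
Let $g$ be a function on a product of $N$ subsets of $\R^d$.
\begin{itemize}
\item The \emph{TPF rank} $\rank(g)$ is the least $p$ for which $g$ has the form in \eqref{eq:rep}.
\item For $K\subseteq[N]$, the \emph{unfolding rank} $\rank_K(g)$ is the least number of products $\phi(\bs_K)\chi(\bs_{K^c})$ whose sum is $g$. It is the rank of the matrix with rows $\bs_K$, columns $\bs_{K^c}$ and entries $g(\bs)$.
\item The \emph{TT rank} $\ttrank(g)$ is the least $D$ such that $g(\bs)=G_1(\bs_1)\cdots G_N(\bs_N)$ for matrix-valued functions $G_k$ with at most $D$ rows and columns.
\item The \emph{border rank} $\brank(g)$ is the least $p$ such that the restriction of $g$ to every finite product grid is a limit of tensors of Canonical Polyadic (CP) rank at most $p$.
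\end{itemize}
Each rank is $\infty$ if no such number exists.
\end{Def}

Both $\brank(g)$ and $\rank_K(g)$ are at most $\rank(g)$. We have $\ttrank(g)=\max_k\rank_{[k]}(g)$; see \cite{Oseledets,Nisan}. Cutting a tensor train at two bonds shows that $\rank_K(g)\le\ttrank(g)^2$ when $K$ is an interval.

We call $G$ a \emph{blow-up} of $g$ if there are an interior point $\bs^0$ of the domain and an integer $q\ge0$ such that
\[
G(\bs)=\lim_{\eps\to0}\eps^{-q}g(\bs^0+\eps\bs)\qquad\text{for all }\bs\in(\R^d)^N.
\]

\begin{lem}\label{lem:blow}
If $G$ is a blow-up of $g$, then $\brank(G)\le\brank(g)$ and $\rank_K(G)\le\rank_K(g)$ for all $K$.
\end{lem}
\begin{proof}
The map $\bs\mapsto\bs^0+\eps\bs$ sends product grids to product grids. On a fixed finite grid, an upper bound on the border rank or on the rank of an unfolding is a closed condition.
\end{proof}

\subsection{Antisymmetric Functions in New Coordinates}

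\begin{Def}[Admissible representation]\label{def:adm}
Let $\Omega\subseteq\R^d$ be open and let $f$ be antisymmetric on $\Omega^N$. A representation $f=J\cdot(g\circ\Phi)$ is \emph{admissible}, with \emph{frame} $\hA\in\mathrm{GL}_{dN}(\R)$, if one of the following holds.
\begin{enumerate}
\item[(A)] There is a point $\rr^0=(\ba,\dots,\ba)\in\Omega^N$ at which $J$ is continuous and nonzero and $\Phi$ is differentiable with derivative $\hA^{-1}$. The function $g$ is smooth near $\Phi(\rr^0)$, and its Taylor series there is not zero.
\item[(B)] We have $\Omega=\R^d$, $0\ne f\in L^2$, $J=1$ and $\Phi(\rr)=\hA^{-1}\rr$, where the columns of $\hA$ are orthogonal. In this case the ranks of $g$ are defined with $L^2$ factors and equality almost everywhere.
\end{enumerate}
The representation is \emph{isotropic} if $\hA=A\otimes I_d$ for some $A\in\mathrm{GL}_N(\R)$. We then call $A$ its frame.
\end{Def}

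The condition on $g$ in (A) holds for every nonzero real analytic function on a connected open set. Isotropy always holds for $d=1$. It also holds if $\ba=0$ and $\Phi$ commutes with the simultaneous action of $\mathrm O(d)$ on all blocks.

\begin{Def}[Mixing number and defect]
Let $A\in\mathrm{GL}_N(\R)$. For $K\subseteq[N]$, let $\mu_K(A)$ be the largest size of a set $B$ such that $A_{B,K}$ and $A_{B,K^c}$ both have rank $|B|$. The \emph{mixing number} and the \emph{defect} of $A$ are
\[
\mu(A):=\max_K\mu_K(A),\qquad\delta(A):=\min\{\rank(A-M):M\text{ monomial}\}.
\]
\end{Def}

Thus $\mu_K(A)$ counts particles that can be moved freely from either side of the cut $K$. Both numbers vanish exactly when the new coordinates are the particle positions, up to order and scale.

\subsection{Antisymmetric Tensors and Polynomials}

Let $\bE_n\in\bigotimes^n\C^n$ be the determinant tensor. Its entry $\bE_n(a_1,\dots,a_n)$ is the sign of the permutation $j\mapsto a_j$, and is zero if two indices coincide. We put $\bE_0=1$. An unfolding of $\bE_n$ with $j$ row indices has rank $\binom nj$.

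We use the recursive Koszul flattening of \cite{LO,HOOS}. It is the linear map $\mathcal K$ that sends $\bv_1\otimes\cdots\otimes\bv_n$ to
\[
\bigotimes_{j=1}^n(\bv_j\wedge\cdot):\ \bigotimes_{j=1}^n\Lambda^{j-1}\C^n\longrightarrow\bigotimes_{j=1}^n\Lambda^j\C^n.
\]
The rows of $\mathcal K(\bX)$ are indexed by tuples $\bI=(I_1,\dots,I_n)$ of subsets of $[n]$ with $|I_j|=j$. The columns are indexed by tuples $\bI'$ with $|I'_j|=j-1$. The $(\bI,\bI')$ entry is zero unless $I_j=I_j'\cup\{a_j\}$ for all $j$. In that case it is $\pm\bX(a_1,\dots,a_n)$, with a sign that does not depend on $\bX$. If $\bX$ has CP rank one, then $\mathcal K(\bX)$ has rank $\kappa_n:=\prod_{j=1}^n\binom{n-1}{j-1}$.

\begin{lem}[{\cite[proof of Theorem 4.2]{HJK}}]\label{lem:koszul}
The square matrix $\mathcal K(\bE_n)$ is invertible. Hence its rank is $\prod_{j=1}^n\binom nj=\kappa_n\,n^n/n!$.
\end{lem}

For $n\le2$ the lemma is immediate. Next, arrange the products $b_1\cdots b_d$, over all $d$-tuples of positive integers and with multiplicity, as $t_1\le t_2\le\cdots$, and put $\gamma_d(m):=t_1\cdots t_m$. At most $t(1+\ln t)^{d-1}$ tuples have product at most $t$, and $t_j\le j$. Therefore
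\begin{equation}\label{eq:gamma}
\gamma_1(m)=m!,\qquad\frac{m!}{(1+\ln m)^{(d-1)m}}\le\gamma_d(m)\le m!\quad(m\ge1).
\end{equation}
In particular, $\gamma_d(m)=m^{m-o(m)}$.

For a polynomial $Q$, let $\partial Q$ be the span of $Q$ and its partial derivatives of all orders. By Taylor's formula it is also the span of the translates of $Q$. So the matrix $[Q(\by+\bz)]_{\by,\bz}$ has rank $\dim\partial Q$. The next lemma is the usual leading monomial argument; see, e.g., \cite{FSS}. For the Vandermonde polynomial, the value $m!$ is classical \cite{Steinberg}.

\begin{lem}\label{lem:cone}
If $\bx^\alpha$ is the lexicographically leading monomial of $Q\ne0$, then $\dim\partial Q\ge\prod_i(\alpha_i+1)$. If $Q$ is a nonzero antisymmetric polynomial on $(\R^d)^m$, then $\dim\partial Q\ge\gamma_d(m)$.
\end{lem}
\begin{proof}
For $\beta\le\alpha$ componentwise, the leading monomial of $\partial^\beta Q$ is $\bx^{\alpha-\beta}$. So these derivatives are linearly independent. In a monomial of an antisymmetric polynomial, the $m$ particles carry distinct exponent vectors, which gives the second claim.
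\end{proof}

\section{Main results}\label{sec:main}

We first replace $f$ by a polynomial and $\Phi$ by a linear map. We then treat isotropic frames, examine the sharpness of the resulting bounds, and pass to arbitrary frames and to TNNs.

\subsection{Reduction to Polynomials}

\begin{lem}\label{lem:poly}
For every admissible representation with frame $\hA$, there is a nonzero antisymmetric polynomial $P$ on $(\R^d)^N$ such that
\[
\brank(P\circ\hA)\le\rank(g),\qquad\rank_K(P\circ\hA)\le\rank_K(g)\quad\text{for all }K.
\]
\end{lem}
\begin{proof}
In case (A), let $G$ be the nonzero homogeneous Taylor term of $g$ at $\Phi(\rr^0)$ of lowest degree $q$. It is a blow-up of $g$. Since $\Phi(\rr^0+\eps\rr)=\Phi(\rr^0)+\eps\hA^{-1}\rr+o(\eps)$, we have
\[
\lim_{\eps\to0}\eps^{-q}f(\rr^0+\eps\rr)=J(\rr^0)\,G(\hA^{-1}\rr).
\]
Permutations of the particles fix $\rr^0$, so the left-hand side is antisymmetric in $\rr$. Take $P=G\circ\hA^{-1}$ and apply Lemma \ref{lem:blow}.

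In case (B), convolve $f$ with $e^{-|\rr|^2}$. The result is real analytic and antisymmetric, and its Fourier transform shows that it is nonzero. In the variables $\bs=\hA^{-1}\rr$, the kernel is a product of univariate Gaussians, because the columns of $\hA$ are orthogonal. So the convolution increases neither the TPF rank nor any unfolding rank, and case (A) applies.
\end{proof}

The following lemma lets us discard variables and bring a group of particles together.

\begin{lem}\label{lem:freeze}
Let $P$ be a nonzero polynomial on $(\R^d)^N$, written as $P(\bxi,\bet)$ in some linear coordinates. Then there are an integer $q\ge0$, a point $\bet^0$ and a nonzero polynomial $Q$ such that
\begin{equation}\label{eq:freeze}
\lim_{\eps\to0}\eps^{-q}P(\eps\bxi,\bet^0+\eps\bet)=Q(\bxi)\qquad\text{for all }\bxi,\bet.
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(i)] For any $\hA\in\mathrm{GL}_{dN}(\R)$, the function $\bs\mapsto Q(\bxi(\hA\bs))$ is a blow-up of $P\circ\hA$.
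\item[(ii)] A linear map of $\bxi$ that changes the sign of $P$ also changes the sign of $Q$.
\item[(iii)] Suppose that $P$ is antisymmetric, that $\bxi$ consists of $m$ particles, and that $\bet$ consists of the other $n$. Then $Q$ is antisymmetric. Write $\bet^0=(\bc_1,\dots,\bc_n)$ and $\bc_{\ba}=(\bc_{a_1},\dots,\bc_{a_n})$ for $\ba\in[n]^n$. Then
\[
\lim_{\eps\to0}\eps^{-q}P(\eps\bxi,\bc_{\ba}+\eps\bet)=\bE_n(\ba)\,Q(\bxi)\qquad\text{for all }\bxi,\bet,\ba.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $P_q(\bxi,\bet)$ be the nonzero part of $P$ that is homogeneous in $\bxi$ of lowest degree $q$. For every $\bet^0$, the limit in \eqref{eq:freeze} is $P_q(\bxi,\bet^0)$. Choose $\bet^0$ so that this polynomial is nonzero. Part (i) holds because $\hA$ is invertible, and (ii) is clear from \eqref{eq:freeze}. In (iii), $P_q$ is antisymmetric in $\bxi$ and in $\bet$ separately, so $P_q(\bxi,\bc_{\ba})=\bE_n(\ba)P_q(\bxi,\bet^0)$.
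\end{proof}

\subsection{Representation Complexity in Isotropic Coordinates}

Fix $A\in\mathrm{GL}_N(\R)$ and write $\rr=A\bs$. Suppose that $B,K_1,K_2$ are sets of size $m$, that $K_1\cap K_2=\emptyset$, and that $A_{B,K_1}$ and $A_{B,K_2}$ are invertible. The case $m=0$ is allowed. Put $K_*=(K_1\cup K_2)^c$ and, for $i=1,2$,
\begin{equation}\label{eq:schur}
W_i=A_{B^c,K_i}A_{B,K_i}^{-1},\qquad C_i=A_{B^c,K_*}-W_iA_{B,K_*}.
\end{equation}
The matrix $C_i$ consists of columns of the Schur complement of $A_{B,K_i}$ in $A$. Therefore:
\begin{enumerate}
\item[(S1)] $C_i$ has full column rank;
\item[(S2)] $C_i(j,k)\ne0$ if and only if $A_{B\cup\{j\},K_i\cup\{k\}}$ is invertible.
\end{enumerate}
We begin with a single unfolding.

\begin{The}\label{thm:cut}
Consider an isotropic admissible representation with frame $A$. Let $K\subseteq[N]$ and $m=\mu_K(A)$. Then
\[
\rank_K(g)\ \ge\ \gamma_d(m)\binom{N-2m}{|K|-m}.
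\]
\end{The}
\begin{proof}
By Lemma \ref{lem:poly}, we may replace $g$ by $P(A\bs)$, with $P$ a nonzero antisymmetric polynomial. Choose $B$, $K_1\subseteq K$ and $K_2\subseteq K^c$ of size $m$ as above. Let $C'$ consist of the columns $K\setminus K_1$ of $C_1$, and let $C''$ consist of the columns $K^c\setminus K_2$ of $C_2$. By (S2) and the maximality of $m$, no row is nonzero in both $C'$ and $C''$. By (S1), there are row sets $S$ and $T$, of sizes $|K|-m$ and $N-|K|-m$, on which $C'$ and $C''$ respectively are invertible. Hence $S\cap T=\emptyset$, the matrix $C''$ vanishes on $S$, and $C'$ vanishes on $T$. Put
\[
\by=A_{B,K}\bs_K,\quad\bu=(C'\bs_{K\setminus K_1})_S,\qquad\bz=A_{B,K^c}\bs_{K^c},\quad\bv=(C''\bs_{K^c\setminus K_2})_T.
\]
Then $(\by,\bu)$ are linear coordinates for $\bs_K$, and $(\bz,\bv)$ are linear coordinates for $\bs_{K^c}$. With $G=S\cup T$ and $n=|G|=N-2m$, we have
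\[
\rr_B=\by+\bz,\qquad\rr_G=(\bu,\bv)+(W_1\by+W_2\bz)_G.
\]

Apply Lemma \ref{lem:freeze} with $\bxi=\rr_{B\cup G}$. By parts (i) and (ii) and Lemma \ref{lem:blow}, we may replace $P$ by a nonzero antisymmetric polynomial $P'(\rr_B,\rr_G)$ of these $m+n$ particles. Now apply part (iii) to $P'$, with $\bxi=\rr_B$. Substitute $\eps\by$ for $\by$, $\eps\bz$ for $\bz$, and $\bc_{\ba}$ for $(\bu,\bv)$, and divide by $\eps^q$. As $\eps\to0$, the entries of the unfolding tend to $Q(\by+\bz)\bE_n(\ba)$. The limit is the Kronecker product of $[Q(\by+\bz)]$ and an unfolding of $\bE_n$ with $|S|$ row indices. By Lemma \ref{lem:cone}, its rank is at least $\gamma_d(m)\binom{n}{|S|}$. Rank does not increase in the limit.
\end{proof}

To reach the base $e$ for the TPF rank, many variables must remain separate at the same time. The next lemma provides them. The identity $VL=0$ is what will allow us to use Koszul flattenings.

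\begin{lem}\label{lem:normal}
Let $m=\mu(A)$ and $n=\max\{N-3m,0\}$. There are disjoint row sets $B,G$ of sizes $m,n$ and disjoint column sets $K_1,K_2,K_3$ of sizes $m,m,n$ with the following property. On the subspace where $\bs_k=0$ for $k\notin K_1\cup K_2\cup K_3$,
\begin{equation}\label{eq:normal}
\rr_B=\by+\bz+L\bx,\qquad\rr_G=\bx+W\rr_B+V\bz,\qquad VL=0,
\end{equation}
for some real matrices $L,W,V$. Here $\by$ and $\bz$ are invertible linear images of $\bs_{K_1}$ and $\bs_{K_2}$, and $\bx$ is obtained from $\bs_{K_3}$ by reordering and rescaling its blocks. Furthermore,
\begin{equation}\label{eq:mudelta}
\mu(A)/2\le\delta(A)\le4\mu(A).
\end{equation}
\end{lem}
\begin{proof}
Choose $B,K_1,K_2$ of the maximal size $m$, and put $\by=A_{B,K_1}\bs_{K_1}$ and $\bz=A_{B,K_2}\bs_{K_2}$. From \eqref{eq:schur},
\begin{equation}\label{eq:elim}
\rr_B=\by+\bz+A_{B,K_*}\bs_{K_*},\qquad\rr_{B^c}=C_1\bs_{K_*}+W_1\rr_B+(W_2-W_1)\bz,
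\end{equation}
and $C_1-C_2=(W_2-W_1)A_{B,K_*}$. This difference has rank at most $m$, so its kernel $X\subseteq\R^{K_*}$ has dimension at least $n$. By (S1), $C_1$ is injective on $X$. Choose a set $G$ of $n$ rows of $C_1$ whose restrictions to $X$ are linearly independent.

Let $j\in G$. The $j$-th rows of $C_1$ and $C_2$ agree on $X$ and do not vanish there. By (S2) and the maximality of $m$, there are no columns $k\ne k'$ with $C_1(j,k)\ne0$ and $C_2(j,k')\ne0$. Hence both rows are supported on one and the same column $k(j)$. Since they agree and are nonzero on $X$, they are equal. The columns $k(j)$ are distinct, by linear independence. Let $K_3=k(G)$ and $\bx_j=C_1(j,k(j))\bs_{k(j)}$. Let $W$ and $V$ be the rows $G$ of $W_1$ and $W_2-W_1$. The rows $G$ of $C_1-C_2$ vanish, which means that $VA_{B,K_*}=0$. Thus \eqref{eq:elim} gives \eqref{eq:normal}.

For the upper bound in \eqref{eq:mudelta}, take a monomial matrix $M$ that matches $B$ with $K_2$ and has $M_{j,k(j)}=C_1(j,k(j))$ for $j\in G$. By \eqref{eq:elim}, the rows $B\cup G$ of $A-M$ lie in the sum of $\R^{K_2}$ and the span of the rows $B$ of $A$. This space has dimension at most $2m$, and there are at most $2m$ other rows.

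For the lower bound, let $M$ be any monomial matrix. The ranks of $M_{B,K_1}$ and $M_{B,K_2}$ add up to at most $m$. So one of the corresponding submatrices of $A-M$ has rank at least $m/2$.
\end{proof}

\begin{The}\label{thm:cp}
Consider an isotropic admissible representation with frame $A$. Let $m=\mu(A)$ and $n=\max\{N-3m,0\}$. Then
\[
\rank(g)\ \ge\ \gamma_d(m)\,\frac{n^n}{n!}.
\]
\end{The}
\begin{proof}
Let $p=\rank(g)<\infty$, and take the sets from Lemma \ref{lem:normal}. By Lemmas \ref{lem:poly}, \ref{lem:freeze} and \ref{lem:blow}, there is a nonzero antisymmetric polynomial $P'$ of $m+n$ particles such that $\bs\mapsto P'(\rr_B,\rr_G)$ has border rank at most $p$. Restrict it to the subspace in Lemma \ref{lem:normal}. We obtain
\[
F(\by,\bz,\bx)=P'\big(\by+\bz+L\bx,\ \bx+W(\by+\bz+L\bx)+V\bz\big).
\]
On every finite product grid in the $n+2$ variables $\by,\bz,\bx_1,\dots,\bx_n$, the function $F$ is a limit of tensors of CP rank at most $p$.

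Apply Lemma \ref{lem:freeze}(iii) to $P'$, with $\bxi=\rr_B$, to get $q$, $Q$ and $\bc_1,\dots,\bc_n$. Define a matrix $\mathcal M$ with rows $(\by,\bI)$ and columns $(\bz,\bI')$, whose $(\by,\bz)$ block is the image under $\mathcal K$ of the tensor $\ba\mapsto F(\by,\bz,\bc_{\ba})$. If $F$ were a single product, $\mathcal M$ would be the Kronecker product of a matrix of rank at most one and a matrix of rank at most $\kappa_n$. The construction is linear in $F$, and a finite submatrix involves only a finite grid. Hence
\begin{equation}\label{eq:upperM}
\rank\mathcal M\le p\,\kappa_n.
\end{equation}

We now remove the coupling $L$ by relabelling the rows and columns of $\mathcal M$. For a tuple $\bI$ of subsets of $[n]$, put
\[
\sigma(\bI)=L\Big(\sum_{a\in I_1}\bc_a,\ \dots,\ \sum_{a\in I_n}\bc_a\Big)\in(\R^d)^m.
\]
If $I_j=I'_j\cup\{a_j\}$ with $a_j\notin I_j'$ for all $j$, then $L\bc_{\ba}=\sigma(\bI)-\sigma(\bI')$. Also $V\sigma(\bI')=0$, because $VL=0$. So for such a pair $(\bI,\bI')$, the entry of $\mathcal M$ in row $(\eps\by-\sigma(\bI),\bI)$ and column $(\eps\bz+\sigma(\bI'),\bI')$ is
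\[
\pm P'\big(\eps(\by+\bz),\ \bc_{\ba}+\eps W(\by+\bz)+\eps V\bz\big).
\]
For all other pairs it is zero. After division by $\eps^q$, these entries tend to those of the Kronecker product $[Q(\by+\bz)]\otimes\mathcal K(\bE_n)$. Lemmas \ref{lem:koszul} and \ref{lem:cone} therefore give
\[
\rank\mathcal M\ge\gamma_d(m)\,\kappa_n\,n^n/n!.
\]
Comparison with \eqref{eq:upperM} proves the theorem.
\end{proof}

Each mixed particle costs a bounded factor in Theorems \ref{thm:cut} and \ref{thm:cp}, whereas $\gamma_d$ grows superexponentially. This yields bounds that do not depend on the frame. By \eqref{eq:gamma}, the constants
\[
c_d:=\min_{m\ge0}\gamma_d(m)e^{-3m},\qquad c'_d:=\min_{m\ge0}\gamma_d(m)4^{-m}
\]
are positive. For example, $c_1'=3/32$.

\begin{cor}\label{cor:uniform}
Every isotropic admissible representation with frame $A$ satisfies
\[
\rank(g)\ge\gamma_d(\mu(A))\,e^{-3\mu(A)}\,\frac{N^N}{N!}\ge c_d\,\frac{N^N}{N!},\qquad\ttrank(g)\ge c'_d\binom{N}{\half}.
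\]
In particular, $\frac1N\log\rank(g)\to\infty$ whenever $\delta(A)\log N/N\to\infty$.
\end{cor}
\begin{proof}
The numbers $n^n/n!$ grow by a factor of at most $e$ when $n$ increases by one. So the first bound follows from Theorem \ref{thm:cp}. The numbers $\binom{n}{\lfloor n/2\rfloor}$ grow by a factor of less than $4$ when $n$ increases by two. So the second follows from Theorem \ref{thm:cut} with $K=\{1,\dots,\half\}$. The last claim follows from \eqref{eq:gamma} and \eqref{eq:mudelta}.
\end{proof}

The TT bound holds for every ordering of the blocks, since reordering only permutes the columns of $A$. It is optimal up to $c_d'$: a Slater determinant has TT rank $\binom{N}{\half}$ in the particle coordinates.

\subsection{Sharpness and Jacobi Coordinates}

Let $\Delta(\rr)=\prod_{i<j}(r_{j1}-r_{i1})$ be the Vandermonde polynomial in the first Cartesian components. It is a Slater determinant. So its TPF rank is at most the CP rank $R_N$ of $\bE_N$, and its unfolding ranks are at most $\binom{N}{\half}$. The following bound uses Saxena's duality trick \cite{Saxena}.

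\begin{The}\label{thm:upper}
Let $A\in\mathrm{GL}_N(\R)$, $\delta=\delta(A)$ and $g(\bs)=\Delta(A\bs)$. Then
\[
\rank(g)\le N^{4\delta+3}R_N,\qquad\max_K\rank_K(g)\le\min\Big\{N^{4\delta+3}\binom{N}{\half},\ (eN)^{N/2}\Big\}.
\]
\end{The}
\begin{proof}
Only first components occur, so we may assume $d=1$. Put $D=\binom N2$ and $\nu=\binom{D+\delta}{\delta}\le N^{2\delta}$. Write $A=M+WL$, where $M$ is monomial and $L$ has $\delta$ rows. The function $\Delta(M\bs+W\bz)$ is a polynomial of degree at most $D$ in $\bz\in\R^\delta$. Interpolating in $\bz$ and then setting $\bz=L\bs$ gives
\[
g(\bs)=\sum_{i=1}^\nu\Delta(M\bs+W\bz_i)\,\lambda_i(L\bs),
\]
with fixed points $\bz_i$ and polynomials $\lambda_i$ of degree at most $D$. Each first factor is $\Delta$ after a permutation and an affine change of each variable.

Each $\lambda_i$ is a linear combination of at most $\nu$ $D$-th powers of affine functions. A power $(\ell_0+\sum_j\ell_js_j)^D$ is $D!$ times the coefficient of $t^D$ in $T(t\ell_0)\prod_jT(t\ell_js_j)$, where $T(x)=\sum_{i\le D}x^i/i!$. By interpolation in $t$, its TPF rank is at most $(N+1)D+1\le N^3$. Ranks are subadditive under sums and submultiplicative under products, which gives the two bounds involving $\delta$.

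Finally, one side of any cut has $h\le N/2$ variables. The polynomials of degree at most $D$ in these variables form a space of dimension $\binom{D+h}{h}\le(eN)^{N/2}$.
\end{proof}

Let $\tau(A)$ be the minimum of $\max_K\rank_K(g)$ over all isotropic admissible representations with frame $A$. We can now determine its logarithm up to a constant factor, for every $A$.

\begin{cor}\label{cor:char}
For $N$ large in terms of $d$, and uniformly in $A\in\mathrm{GL}_N(\R)$,
\[
\log\tau(A)=\Theta\big(N+\delta(A)\log N\big).
\]
\end{cor}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. Let $\mu=\mu(A)$, and use natural logarithms. By Theorem \ref{thm:cut}, \eqref{eq:gamma} and \eqref{eq:mudelta},
\[
\log\tau(A)\ge\log\gamma_d(\mu)\ge\tfrac12\mu\log\mu-O(1)\ge\tfrac18\delta(A)\log N-\frac{N}{2e}-O(1).
\]
Here we used $\mu\log(N/\mu)\le N/e$. Corollary \ref{cor:uniform} gives $\log\tau(A)\ge N\log2-O(\log N)$. Add the two inequalities.
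\end{proof}

The Jacobi coordinates are
\[
\bs_k=\rr_{k+1}-\frac1k\sum_{i\le k}\rr_i\quad(1\le k<N),\qquad\bs_N=\frac1N\sum_{i\le N}\rr_i.
\]
Their frame has orthogonal columns and is given by
\begin{equation}\label{eq:jacobi}
\rr_j=\bs_N+\frac{j-1}{j}\,\bs_{j-1}-\sum_{k=j}^{N-1}\frac{\bs_k}{k+1}.
\end{equation}

\begin{cor}\label{cor:jacobi}
Let $g(\bs)=f(A\bs)$, and take minima over all nonzero antisymmetric $f\in L^2((\R^d)^N)$.
\begin{enumerate}
\item[(i)] For the Jacobi coordinates,
\[
N^{N/2-o(N)}=\gamma_d(\half)\le\min\rank(g)\le N!,
\]
\[
c_d'\binom{N}{\half}\le\min\ttrank(g)\le\binom{N}{\half}.
\]
\item[(ii)] For Haar-almost every $A\in\mathrm O(N)$,
\[
\gamma_d(\half)\le\min\ttrank(g)\le(eN)^{N/2}.
\]
\end{enumerate}
\end{cor}
\begin{proof}
(i) Put $m=\half$, $B=K_2=\{2,4,\dots,2m\}$ and $K_1=\{1,3,\dots,2m-1\}$. By \eqref{eq:jacobi}, $A_{jk}=0$ for $k<j-1$ and $A_{jk}\ne0$ for $k\ge j-1$. So $A_{B,K_1}$ and $A_{B,K_2}$ are triangular and invertible, and $\mu(A)=m$. The lower bounds follow from Theorem \ref{thm:cp} and Corollary \ref{cor:uniform}.

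Since the columns of $A$ are orthogonal, every Gaussian $e^{-|\rr-\rr^*|^2}$ has TPF rank one in $\bs$. Antisymmetrizing one whose centre has distinct particles gives a nonzero function with at most $N!$ terms.

For the TT rank, take $f=\Delta(\rr)e^{-|\rr|^2}$ and fix $k<N$. Let $\bar\rr$ be the mean of $\rr_1,\dots,\rr_{k+1}$. By \eqref{eq:jacobi}, $\rr_j-\bar\rr$ depends only on $\bs_{[k]}$ for $j\le k+1$, and only on the other blocks for $j>k+1$. Since $\Delta$ is invariant under a common translation, the Laplace expansion gives $\rank_{[k]}(g)\le\binom{N}{k+1}$.

(ii) The product $\det A_{B,[m]}\cdot\det A_{B,[2m]\setminus[m]}$ is a polynomial in $A$. It is nonzero at a Jacobi frame with normalized and suitably reordered columns. Changing the sign of a column shows that it does not vanish identically on either component of $\mathrm O(N)$. Hence $\mu_{[m]}(A)=m$ almost everywhere, and Theorem \ref{thm:cut} gives the lower bound. For the upper bound, apply Theorem \ref{thm:upper} and multiply by $e^{-|\rr|^2}$.
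\end{proof}

\begin{remark}
In Jacobi coordinates, tensor trains are thus superexponentially more economical than TPFs for representing antisymmetry, although they remain exponentially large. By Theorem \ref{thm:upper}, no argument based on a single unfolding can raise the exponent $N/2$ in part (i).
\end{remark}

\subsection{Representation Complexity in Arbitrary Admissible Coordinates}

For $d\ge2$, a general frame may mix different Cartesian components of different particles. The lower bounds remain exponential, with a smaller base.

\begin{The}\label{thm:general}
Every admissible representation satisfies
\[
\rank(g)\ge2^{N/(16d^2)-1},\qquad\ttrank(g)\ge2^{N/(32d^2)-1}.
\]
\end{The}
\begin{proof}
Split $[N]$ into $C=4d^2$ intervals $K_1,\dots,K_C$, possibly empty, of length at most $\lceil N/C\rceil$. It suffices to show that $\rank_{K_c}(g)\ge2^{N/(16d^2)-1}$ for some $c$. By Lemma \ref{lem:poly}, we may replace $g$ by $P\circ\hA$.

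\medskip\noindent\textbf{Step 1: choosing pairs of particles.} Identify the real linear functionals of $\rr=\hA\bs$ with $\R^N\otimes\R^d$. Let $Z_c$ be the space of functionals that depend only on $\bs_{K_c}$. Its dimension is at most $z:=d\lceil N/C\rceil\le N/(4d)+d$. For a pair $\{i,j\}$, put $Y_{ij}=(\be_i-\be_j)\otimes\R^d$. We choose disjoint pairs one at a time, so that the sum $Y$ of their spaces $Y_{ij}$ satisfies $Y\cap Z_c=0$ for all $c$.

Let $U$ be the set of particles not yet used, and let $Z_c'$ be the coordinate projection of $Z_c$ to $\R^U\otimes\R^d$. Call a pair $\{i,j\}\subseteq U$ \emph{bad for $c$} if $Y_{ij}\cap Z_c'\ne0$. A pair that is bad for no $c$ can be added. Indeed, if an element of $Y+Y_{ij}$ lies in $Z_c$, then projecting to $U$ shows that its $Y_{ij}$ component vanishes, and it lies in $Y\cap Z_c=0$.

Nonzero vectors $(\be_i-\be_j)\otimes\bw_{ij}$ attached to the edges of a forest are linearly independent, as one sees by removing leaves. So a spanning forest of the graph of pairs that are bad for $c$ has at most $z$ edges, and this graph has at most $\binom{z+1}{2}$ edges. The total number of bad pairs is therefore at most
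\[
C\binom{z+1}{2}\le\tfrac12\big(N/2+2d(d+1)\big)^2.
\]
This is less than $\binom{|U|}{2}$ as long as $|U|-1\ge N/2+2d(d+1)$. The process thus yields $t>N/4-d(d+1)-\frac12$ pairs, and
\begin{equation}\label{eq:t}
t/C\ge N/(16d^2)-1.
\end{equation}

\medskip\noindent\textbf{Step 2: counting derivatives.} Let $\bxi\in(\R^d)^t$ list the differences $\rr_i-\rr_j$ of the chosen pairs. Let $\bet$ list their sums and the remaining particles. Exchanging the two particles of a pair changes the sign of one block of $\bxi$ and fixes all other coordinates. Lemma \ref{lem:freeze} gives a nonzero polynomial $Q(\bxi)$ that is odd in each block, such that $H(\bs)=Q(\bxi(\hA\bs))$ is a blow-up of $P\circ\hA$. Every monomial of $Q$ involves all $t$ blocks, so $\dim\partial Q\ge2^t$ by Lemma \ref{lem:cone}.

Let $E_c$ be the image under $\bs\mapsto\bxi(\hA\bs)$ of the vectors supported on $K_c$. These spaces together span $(\R^d)^t$. Since $Y\cap Z_c=0$, the vectors supported on $K_c^c$ map onto $(\R^d)^t$. Hence $\rank_{K_c}(H)$ is the dimension of the span of the translates of $Q$ by $E_c$. Equivalently, it is $\dim\mathcal D_cQ$, where $\mathcal D_c$ is the unital algebra generated by the derivatives along $E_c$.

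Let $\mathcal A$ be the algebra of differential operators with constant coefficients, modulo those that annihilate $Q$. It is commutative and has dimension $\dim\partial Q$. The image of $\mathcal D_c$ in $\mathcal A$ has dimension $\dim\mathcal D_cQ$. Products of one element from each of these $C$ images span $\mathcal A$. Consequently,
\[
2^t\le\dim\mathcal A\le\prod_{c=1}^C\rank_{K_c}(H).
\]
The claim now follows from \eqref{eq:t} and Lemma \ref{lem:blow}.
\end{proof}

\subsection{Representation Complexity of Antisymmetric Tensor Neural Networks}

A TNN with $p$ terms on $(\R^d)^N$ is a function $g_{\boldsymbol\theta}(\bs)=\sum_{i=1}^p\prod_{j=1}^N\prod_{k=1}^d\psi_{ijk}(s_{jk};\boldsymbol\theta)$, in which the factors are outputs of networks with one real input.

\begin{cor}\label{cor:tnn}
Let $g_{\boldsymbol\theta}$ be a TNN with $p$ terms, of any depth and width, with real parameters and a real analytic activation function such as $\tanh$. Let $\Phi$ be a $C^1$ diffeomorphism of $(\R^d)^N$, and let $J$ be continuous and nowhere zero. Suppose that $J\cdot(g_{\boldsymbol\theta}\circ\Phi)$ is nonzero and antisymmetric. Then $p\ge2^{N/(16d^2)-1}$. If $d=1$, or if $\Phi$ is $\mathrm O(d)$-equivariant, then $p\ge c_dN^N/N!$. If $\Phi$ is the passage to Jacobi coordinates, then $p\ge\gamma_d(\half)$.
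\end{cor}
\begin{proof}
The function $g_{\boldsymbol\theta}$ is real analytic and nonzero, so condition (A) holds at $\rr^0=0$. Also $\rank(g_{\boldsymbol\theta})\le p$. Apply Theorem \ref{thm:general}, Corollary \ref{cor:uniform} and Theorem \ref{thm:cp}, using $\mu(A)=\half$ for the Jacobi frame.
\end{proof}

In particular, training an invertible network $\Phi$ together with the TNN cannot produce exact antisymmetry with polynomially many terms under these assumptions.

\begin{remark}\label{rem:necessary}
The condition on the Taylor series in (A) cannot be dropped. Choose $\rr^*$ with distinct particles, and distinct points $\boldsymbol b_\pi$ on the first coordinate axis of $\R^{dN}$, one for each permutation $\pi$. Since $dN\ge2$, there is a smooth diffeomorphism $\Phi$ that sends each $\pi\rr^*$ to $\boldsymbol b_\pi$ and is a translation near it. (Move the points along paths without collisions, using a vector field that is constant near each moving point.) Let $\beta$ be the product of $dN$ copies of a univariate bump function with sufficiently small support. Then $f(\rr)=\sum_\pi\sgn(\pi)\beta(\rr-\pi\rr^*)$ is smooth, nonzero and antisymmetric, and
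\[
f(\Phi^{-1}(\bs))=\sum_\pi\sgn(\pi)\beta(\bs-\boldsymbol b_\pi)
\]
has TPF rank one. Invertibility of the derivative cannot be dropped either, since $\Delta$ itself could then be used as a coordinate.
\end{remark}

\section{Conclusion and Discussion}\label{sec:disc}

The exponential cost found in \cite{WHL} does not come from the choice of particle positions as variables. It is already visible in the leading Taylor term at a point where the particles meet, and it persists in every admissible coordinate system. For isotropic coordinates, the order $2^N/\sqrt N$ of \cite{WHL} is exactly the best that tensor trains can achieve, and TPFs need at least the order $e^N/\sqrt N$. Coordinates that mix a fixed fraction of the particles, such as Jacobi coordinates, raise the least number of terms to $N^{\Theta(N)}$.

Our results concern exact antisymmetry and say nothing about approximation. They also use that there are only $dN$ new variables. If all pairwise differences are admitted as variables, then $\Delta$ is a single product, which is the idea behind pairwise ans\"atze \cite{Pang}.

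Three questions remain open here. The first is to close the gap between $N^{N/2-o(N)}$ and $N!$ for the TPF rank in Jacobi coordinates. The second is whether the base $e$ of Corollary \ref{cor:uniform} holds for all frames when $d\ge2$, where Theorem \ref{thm:general} gives a much smaller base. The third is how the least rank decreases as the number of linear variables grows from $N$ to $\binom N2$.

\end{document}
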